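# When Is Optimality a Support Property? A Sharp Threshold for Classical and Two-Scale Controlled PDMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the optimal occupation measures of a controlled piecewise deterministic Markov process are exactly the admissible measures carried by some Borel set. The state set is compact, the cost is Lipschitz, the discount rate is 1, and constant controls expand Wasserstein distances at a rate of at most $\kappa$. Such a set always exists if $\kappa<1$. For every $\kappa\ge1$ it can fail to exist, even without jumps. In that range, optimality still passes to admissible measures with a density in $L\log L$ ($\kappa=1$) or in $L^\kappa$ ($\kappa>1$), and these exponents cannot be lowered. This follows from a sharp necessary and sufficient condition in terms of a capacity. The same results hold, with an effective rate $\kappa$, for limits of two-scale systems with a contracting fast component and a convex slow state set. If one only assumes that the two-scale values converge uniformly, no integrability condition of Orlicz type suffices.

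## 1. Introduction

Goreac and Serea [1] use linear programming to locate the optimal occupation measures of controlled piecewise deterministic Markov processes (PDMP). When the dual problem has a smooth solution, they find a set $\Omega$ such that an admissible measure is optimal if and only if it is carried by $\Omega$ [1, Proposition 3.1]. In general they obtain a necessary condition and a different sufficient one, from limits of approximating sets [1, Proposition 3.2]. They also give such conditions for two-scale systems [1, Theorem 4.2]. We ask whether some better choice of set would close this gap and, if not, what must replace the support condition.

Section 2 fixes the setting: a compact invariant state set, a Lipschitz cost, discount rate 1 and an expansion rate $\kappa$.

Section 3 treats classical problems. A set with the required property exists when $\kappa<1$. For every $\kappa$, a measure is optimal if and only if it gives little mass, in a precise sense, to the sets that all optimal measures nearly avoid (Theorem 3.1). Theorem 3.2 shows that these statements are sharp. In particular, for each $\kappa\ge1$ it gives an ordinary differential system with a non-optimal trajectory whose state and control coincide, at almost every time, with those of one of countably many optimal trajectories from the same initial point. No set of state-control pairs, and so no set-valued feedback, characterizes optimality in that system.

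Section 4 treats two-scale systems. Theorem 4.1 extends the results of Section 3 when the fast component contracts and the slow state set is a convex body. Theorem 4.2 shows that they fail under uniform convergence of the values alone, which is the hypothesis of [1, Section 4.3].

Optimality conditions in the linear programming approach usually rest on a solution of the dual problem [2, 3] or on a sequence of smooth subsolutions [4, 1]. It is classical that the value function is Lipschitz when the discount rate exceeds the expansion rate, and that generalized derivatives of a Lipschitz value function give pointwise optimality conditions; see [5, Chapter III] and, for PDMP, [6]. Theorem 3.1(i) is a version of this fact for measures. Our contribution is the capacity condition, the density exponents, the counterexamples and their two-scale forms. The question has well-known relatives in the subordination principle of ergodic optimization [7] and in the sufficiency of cyclical monotonicity in optimal transport [8], but we use no result from these theories.

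## 2. Controlled Processes and Standing Assumptions

Let $U$ be a compact metric space, $\mathbb K\subset\mathbb R^N$ a compact set and $Z=\mathbb K\times U$. A controlled PDMP [9] is given by a drift $f$, a jump rate $\lambda$ and a post-jump law $Q$. Jumps from a point to itself are allowed. We assume the following.

**(A1)** The drift $f:\mathbb R^N\times U\to\mathbb R^N$ is bounded, continuous, and Lipschitz in the state uniformly in $u$. The maps $\lambda:Z\to\mathbb R_+$ and $Q:Z\to\mathcal P(\mathbb K)$ are continuous, the latter for the weak topology.

**(A2)** For every $u$ and $t\ge0$, the flow $\Phi^u_t$ of $f(\cdot,u)$ maps $\mathbb K$ into itself.

A *cost* is a continuous function $g:Z\to\mathbb R$ that is Lipschitz in the state, uniformly in $u$.

Choose a constant $\bar\lambda>0$ with $\bar\lambda\ge\lambda$ and put $\bar Q=(\lambda/\bar\lambda)Q+(1-\lambda/\bar\lambda)\delta_y$. The generator for the constant control $u$ is
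$$\mathcal U^u\varphi(y)=\langle\nabla\varphi(y),f(y,u)\rangle+J^u\varphi(y),\qquad J^u\varphi(y)=\bar\lambda\int(\varphi(z)-\varphi(y))\,\bar Q(y,u,dz).$$

### 2.1. The Expansion Rate

Let $\|\cdot\|$ be a norm on $\mathbb R^N$ and $\mathcal W$ the associated 1-Wasserstein distance. For $y,y'\in\mathbb K$ and $\Delta=y-y'$, set
$$S(y,y',u)=\lim_{t\downarrow0}\frac{\|\Delta+t(f(y,u)-f(y',u))\|-\|\Delta\|}{t}+\bar\lambda\Big(\mathcal W\big(\bar Q(y,u),\bar Q(y',u)\big)-\|\Delta\|\Big).$$
Run two copies $X,X'$ of the process with the constant control $u$ and a common Poisson clock of rate $\bar\lambda$. Couple their post-jump positions optimally, which can be done measurably [10, Corollary 5.22]. By Dynkin's formula, $t\mapsto\mathbb E\|X_t-X_t'\|$ is absolutely continuous and
$$\frac{d}{dt}\mathbb E\|X_t-X'_t\|=\mathbb E\,S(X_t,X'_t,u)\quad\text{for a.e. }t.\tag{1}$$
For $\kappa>0$, we consider the following condition.

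**(E$_\kappa$)** For some norm and some $\bar\lambda$, one has $S(y,y',u)\le\kappa\|y-y'\|$ on $\mathbb K\times\mathbb K\times U$.

Without jumps, this is a one-sided Lipschitz bound on $f$. It holds for some $\kappa$ whenever $\lambda$ and $Q$ are Lipschitz in the state uniformly in $u$, with $Q$ measured in the distance $\mathcal W$.

## 3. Optimality in Classical Control Problems

### 3.1. Linear Programming Tools

For $x\in\mathbb K$, define as in [1, 11]
$$\Theta(x)=\Big\{\gamma\in\mathcal P(Z):\int\big(\mathcal U^u\varphi(y)+\varphi(x)-\varphi(y)\big)\,d\gamma=0\ \ \forall\varphi\in C^1(\mathbb R^N)\Big\},\qquad\Lambda(x)=\min_{\gamma\in\Theta(x)}\int g\,d\gamma .$$
This set is convex and compact. By Dynkin's formula, it contains the occupation measures $\mathbb E\int_0^\infty e^{-t}\delta_{(X_t,u_t)}dt$ of controlled trajectories starting at $x$.

A *sampled strategy* chooses a step $h>0$ and, on each interval $[jh,(j+1)h)$, uses a constant control that is a Borel function of $(j,X_{jh})$. Let $v(x)$ be the infimum of the discounted cost over these strategies. Then $\Lambda\le v$. We also set
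$$r(t)=1+\kappa\int_0^te^{(\kappa-1)s}ds,\qquad\text{so that } r\ge1\text{ and } r'=(\kappa-1)r+1 .$$

The next lemma is a form of the duality theorem of [11] that keeps track of gradients. Its proof uses the standard devices of horizon truncation and sup-convolution. The function $\sigma$ is needed only in Section 4.

**Lemma 3.1.** *Let $0\le g\le1$. Suppose that for some $\kappa,G>0$ and some continuous $\sigma\ge0$,*
$$S(y,y',u)\le\kappa\|y-y'\|-\sigma(y,y'),\qquad|g(y,u)-g(y',u)|\le G\big(\|y-y'\|+\sigma(y,y')\big).\tag{2}$$
*Then $\Lambda=v$. For every $T>0$ there is a $2Gr(T)$-Lipschitz function $\varphi\in C^1(\mathbb R^N)$ such that*
$$\mathcal U^u\varphi+g-\varphi\ge0\ \text{ on }Z,\qquad\Lambda-2e^{-T}\le\varphi\le\Lambda\ \text{ on }\mathbb K.\tag{3}$$

**Proof.** *Step 1: a Lipschitz subsolution.* For a constant control $u$, consider the monotone semigroup
$$P^u_tw(y)=\mathbb E_y\Big[\int_0^te^{-s}g(X_s,u)\,ds+e^{-t}w(X_t)\Big].$$
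Let $h=T/n$, $w_0=0$ and $w_{j+1}=\inf_uP^u_hw_j$. Since $0\le g\le1$, we have $0\le w_j\le w_{j+1}\le1$.

We claim that $w_j$ is $Gr(jh)$-Lipschitz. For the coupled processes, consider on $[0,h]$ the function
$$s\mapsto e^{-s}Gr\big((j+1)h-s\big)\,\mathbb E\|X_s-X'_s\|+\int_0^se^{-t}\,\mathbb E|g(X_t,u)-g(X'_t,u)|\,dt .$$
By (1) and (2), its derivative is at most
$$Ge^{-s}\,\mathbb E\big[\big((\kappa-1)r+1-r'\big)\|X_s-X_s'\|+(1-r)\sigma(X_s,X_s')\big]\le0 .$$
Comparing its values at $0$ and $h$ proves the claim by induction.

The functions $P_h^uw_j$, $u\in U$, are equi-Lipschitz. Nearly minimizing controls can therefore be chosen constant on the cells of a finite Borel partition. Using them for $n$ steps gives $v\le w_n+e^{-T}$. Moreover, $w_n\le w_{n+1}\le P_h^uw_n$, so $w_n\le P^u_{jh}w_n$ for all $j$.

Let $n\to\infty$ and put $R=Gr(T)$. The Arzelà–Ascoli theorem gives an $R$-Lipschitz function $w$ on $\mathbb K$ with $w\ge v-e^{-T}$ and $w\le P_t^uw$ for all $t$ and $u$.

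*Step 2: the infinitesimal inequality.* The function $F=J^uw+g-w$ is continuous on $Z$. Conditioning on the number of rings of the clock gives $P^u_tw(z)=w(\Phi^u_tz)+tF(z,u)+o(t)$. Hence
$$\liminf_{t\downarrow0}\frac{w(\Phi^u_tz)-w(z)}t\ge-F(z,u).\tag{4}$$

*Step 3: smoothing.* The function $\tilde w(y)=\max_{z\in\mathbb K}\big(w(z)-2R\|y-z\|\big)$ is a $2R$-Lipschitz extension of $w$ to $\mathbb R^N$. Let $y^0\in\mathbb K$, let $\|y-y^0\|\le\delta$, and let $z$ attain the maximum at $y$. Comparing $z$ with $y^0$ gives $\|y-z\|\le3\delta$. If $L$ is the Lipschitz constant of $f$, then
$$\tilde w(\Phi^u_ty)-\tilde w(y)\ge w(\Phi^u_tz)-w(z)-2R(e^{Lt}-1)\|y-z\| .$$
If $\tilde w$ is differentiable at $y$, then (4) gives $\langle\nabla\tilde w(y),f(y,u)\rangle\ge-F(z,u)-6RL\delta$. By uniform continuity,
$$\langle\nabla\tilde w(y),f(y^0,u)\rangle\ge-F(y^0,u)-o(1)$$
as $\delta\to0$, uniformly in $y^0$, $y$ and $u$.

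Convolve $\tilde w$ with a mollifier supported in the ball of radius $\delta$, and subtract a suitable constant that tends to $0$ with $\delta$. For small $\delta$, the resulting function $\varphi$ satisfies the first inequality of (3), and $\varphi\ge v-2e^{-T}$ on $\mathbb K$. Finally, for $\gamma\in\Theta(x)$,
$$\int(\mathcal U^u\varphi+g-\varphi)\,d\gamma=\int g\,d\gamma-\varphi(x).\tag{5}$$
Thus $v-2e^{-T}\le\varphi\le\Lambda\le v$, and $T$ is arbitrary. $\square$

### 3.2. First Main Result: Support and Capacity Conditions

**Definition 3.1.** Fix a cost $g$ and a nonempty compact convex set $\Theta\subset\mathcal P(Z)$. Write $\operatorname{gap}(\gamma)=\int g\,d\gamma-\min_{\nu\in\Theta}\int g\,d\nu$, and call $\gamma\in\Theta$ *optimal* if its gap is zero. A Borel set $\Omega\subset Z$ is an *exact support set* if, for every $\gamma\in\Theta$,
$$\gamma\text{ is optimal}\iff\gamma(\Omega)=1 .$$
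For Borel sets $A\subset Z$ and $0<s\le1$, put
$$\operatorname{cap}(A)=\sup\{\nu(A):\nu\text{ optimal}\},\qquad m_\gamma(s)=\sup\{\gamma(A):\operatorname{cap}(A)\le s\}.$$

If an exact support set exists, every admissible measure that is absolutely continuous with respect to an optimal one is optimal. The function that measures how much more is needed in general is
$$h_\kappa(s)=\begin{cases}1,&\kappa<1,\\ 1/\log(e/s),&\kappa=1,\\ s^{1-1/\kappa},&\kappa>1.\end{cases}$$

**Theorem 3.1.** *Assume (A1), (A2) and (E$_\kappa$). Let $g$ be a cost, $x\in\mathbb K$ and $\Theta=\Theta(x)$.*

*(i) If $\kappa<1$, there is a $\sigma$-compact exact support set.*

*(ii) There is a constant $C$ such that every $\gamma\in\Theta$ satisfies*
$$\operatorname{gap}(\gamma)\le C\limsup_{s\downarrow0}\frac{m_\gamma(s)}{h_\kappa(s)} .$$
*In particular, $\gamma$ is optimal if and only if $m_\gamma(s)=o(h_\kappa(s))$ as $s\downarrow0$.*

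*(iii) Let $\nu$ be optimal and let $\gamma=\rho\nu\in\Theta$. Then $\gamma$ is optimal in each of the following cases:*

- *$\kappa<1$;*
- *$\kappa=1$ and $\int\rho\log(2+\rho)\,d\nu<\infty$;*
- *$\kappa>1$ and $\int\rho^\kappa\,d\nu<\infty$.*

**Proof.** We may assume $0\le g\le1$. Apply Lemma 3.1 with $\sigma=0$ and $T=n$, and let $D_n=\mathcal U^u\varphi+g-\varphi$. By (3), (5) and the Lipschitz bound on $\varphi$, there is a constant $B$ such that the continuous functions $D_n$ satisfy
$$0\le D_n\le Br(n),\qquad\Big|\int D_n\,d\gamma-\operatorname{gap}(\gamma)\Big|\le Be^{-n}\quad\text{for all }\gamma\in\Theta.\tag{6}$$
The rest of the proof uses only (6).

(i) Let $\Omega=\bigcup_n\bigcap_{k\ge n}\{D_k\le e^{-k/2}\}$. If $\gamma$ is optimal, then $\gamma(D_k>e^{-k/2})\le Be^{-k/2}$, so $\gamma(\Omega)=1$ by the Borel–Cantelli lemma. Conversely, suppose $\gamma(\Omega)=1$. Then $D_n\to0$ $\gamma$-almost everywhere. Since $r\le1/(1-\kappa)$, dominated convergence gives $\operatorname{gap}(\gamma)=0$.

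(ii) Suppose $m_\gamma\le ah_\kappa$ near $0$, and fix $\eta\in(0,1)$. Markov's inequality gives $\operatorname{cap}(D_n>Bt)\le e^{-n}/t$. For large $n$, the layer-cake formula therefore yields
$$\frac{\operatorname{gap}(\gamma)}B\le e^{-n}+\eta+a\int_\eta^{r(n)}h_\kappa(e^{-n}/t)\,dt .$$
If $\kappa<1$, the integral is at most $1/(1-\kappa)$. If $\kappa=1$, then $r(n)=1+n$ and the integral is at most $(1+n)/(1+n+\log\eta)$. If $\kappa>1$, then $r(n)\le\frac\kappa{\kappa-1}e^{(\kappa-1)n}$ and the integral is at most
$$\kappa\,e^{-n(1-1/\kappa)}r(n)^{1/\kappa}\le\kappa\Big(\frac\kappa{\kappa-1}\Big)^{1/\kappa}.$$
Letting $n\to\infty$ and then $\eta\to0$ proves the inequality. Conversely, an optimal $\gamma$ satisfies $m_\gamma(s)\le s=o(h_\kappa(s))$.

(iii) If $\operatorname{cap}(A)\le s$, then $\nu(A)\le s$. Uniformly over such sets, we have
$$\gamma(A)\le\Big(\int_A\rho^\kappa d\nu\Big)^{1/\kappa}s^{1-1/\kappa}=o(h_\kappa(s))\qquad\text{if }\kappa>1,$$
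$$\gamma(A)\le\sqrt s+\frac2{\log(1/s)}\int_{\{\rho>s^{-1/2}\}}\rho\log\rho\,d\nu=o(h_1(s))\qquad\text{if }\kappa=1,$$
and $\gamma(A)=o(1)$ if $\kappa<1$. Now apply (ii). $\square$

### 3.3. A Staircase Control System

The counterexamples all start from the following construction.

Call $\omega:\mathbb R_+\to[0,1]$ a *modulus* if it is continuous and concave, increases strictly from $0$ to $1$ on $[0,1]$, and the numbers $\ell_k\in(0,1]$ defined by $\omega(\ell_k)=2^{-k}$ satisfy $2\ell_{k+1}<\ell_k$.

Starting from $C_0=[0,1]$, remove open middle intervals so that $C_k$ consists of $2^k$ closed intervals of length $\ell_k$. The $2^{k-1}$ intervals removed at step $k$ are the *gaps of generation $k$*. Let $\Psi:\mathbb R\to[0,1]$ be the associated Cantor function. It is continuous and nondecreasing, is constant on each gap, and increases by $2^{-k}$ on each interval of $C_k$.

If $\ell_{k+1}<|p-p'|\le\ell_k$, the segment between $p$ and $p'$ meets at most two intervals of $C_k$. Hence $|\Psi(p)-\Psi(p')|\le4\omega(|p-p'|)$ for all $p,p'$. Define the Lipschitz function
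$$\chi(p,q)=\min\Big\{1,\ \min_{p'}\big(|p-p'|+|q-\Psi(p')|\big)\Big\}.$$
Since $\omega(s)\ge s$ on $[0,1]$, treating the cases $\chi<1$ and $\chi=1$ separately gives
$$|q-\Psi(p)|\le8\,\omega(\chi(p,q))\qquad\text{for }|q|\le7.\tag{7}$$

Let $U=\{0,1\}\times\{-1,0,1\}$. Let $\beta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,6]$ and to $0$ on $[7,\infty)$. The *base system* is
$$\dot\tau=\beta(\tau),\qquad\dot p=\beta(\tau)u_1,\qquad\dot q=\beta(\tau)u_2 .\tag{8}$$
It leaves invariant the convex body $\mathbb K_0=\{\tau\le7,\ 0\le p\le\tau,\ |q|\le\tau\}$. Take smooth probability densities $\pi_1,\pi_2$ supported in $[1,2]$ and $[5,6]$ respectively. Put $\pi=\pi_1+\pi_2$ and
$$g_0(\tau,p,q)=e^\tau\big(\pi_2(\tau)-\pi_1(\tau)\big)q .$$
Start at the origin, so that $\tau_t=t$ for $t\le6$, and write $\chi_t=\chi(p_t,q_t)$. For every control, $t\mapsto\Psi(p_t)$ is nondecreasing. Thus (7) gives
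$$\int_0^\infty e^{-t}g_0\,dt=\int(\pi_2-\pi_1)(t)\,q_t\,dt\ge-8\int\pi(t)\,\omega(\chi_t)\,dt.\tag{9}$$

For $0\le a\le b\le1$, let $\gamma^{a,b}$ be the occupation measure of the control
$$u_1=1_{[0,a)}+1_{[3+a,3+b)},\qquad u_2=1_{[0,\Psi(a))}-1_{[2,2+\Psi(a))}+1_{[4,4+\Psi(b))}.$$
The pair $(p_t,q_t)$ equals $(a,\Psi(a))$ on $[1,2]$ and $(b,\Psi(b))$ on $[5,6]$. Therefore
$$\pi(t)\chi_t\equiv0,\qquad\int g_0\,d\gamma^{a,b}=\Psi(b)-\Psi(a).\tag{10}$$

The measure $\gamma^*=\gamma^{0,1}$ has cost $1$. However, its state and control coincide with those of

- $\gamma^{0,0}$ for $t<3$;
- $\gamma^{a,b}$ for $3+a<t<3+b$, whenever $(a,b)$ is a gap;
- $\gamma^{1,1}$ for $t>4$.

All the measures in this list have cost $0$. With $\rho_k=k(k+1)2^k$, so does the probability measure
$$\nu=\tfrac14(\gamma^{0,0}+\gamma^{1,1})+\sum_{k\ge1}\frac1{\rho_k}\sum_{(a,b)\text{ of generation }k}\gamma^{a,b}.$$

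Let $Z_k=\{\tau-3\in C_k\}$ for $k\ge1$, so that $\gamma^*(Z_k)\le2^k\ell_k$. The coincidences above have three consequences.

**(a)** Outside $Z_k$, the measure $\gamma^*$ is dominated by the sum of $2^k+1$ of the listed measures.

**(b)** Since the gaps are dense in $[0,1]$, one has $\operatorname{supp}\gamma^*\subset\operatorname{supp}\nu$.

**(c)** Outside $Z_k$, one has $\gamma^*\le\rho_k\nu$. So if $2^k\ell_k\to0$, then $\gamma^*=\rho\nu$ with $\gamma^*(\rho>\rho_k)\le2^k\ell_k$.

Below we add one coordinate to (8). The data are then extended outside the invariant convex set by the nearest-point projection, so that (A1) and (A2) hold with $\lambda=0$.

### 3.4. Second Main Result: Sharpness

**Theorem 3.2.** *For every $\kappa>0$ there is a system without jumps in $\mathbb R^4$, with six control values, that satisfies (A1), (A2) and (E$_\kappa$) and has the following property. For some Lipschitz cost depending only on the state and some $x$, the set $\Theta(x)$ contains an optimal measure $\nu$ and a measure $\gamma^*$ with $\operatorname{gap}(\gamma^*)=1$ such that:*

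*(i) $m_{\gamma^*}(s)\le5h_\kappa(s)$ for $0<s\le1$.*

*(ii) $\operatorname{supp}\gamma^*\subset\operatorname{supp}\nu$. Hence there is no closed exact support set.*

*(iii) If $\kappa\ge1$, then $\gamma^*=\rho\nu$. Hence there is no exact support set at all. Moreover, $\int\rho^\alpha d\nu<\infty$ for all $1\le\alpha<\kappa$ if $\kappa>1$, and $\int\rho\log^\alpha(2+\rho)\,d\nu<\infty$ for all $0<\alpha<1$ if $\kappa=1$.*

**Proof.** *The modulus.* Use the construction of Section 3.3 with
$$\omega(s)=\omega_\kappa(s)=\int_0^\infty e^{-t}\min(1,se^{\kappa t})\,dt .$$
On $[0,1]$ this equals $(\kappa s^{1/\kappa}-s)/(\kappa-1)$ if $\kappa\ne1$, and $s\log(e/s)$ if $\kappa=1$. It is strictly concave there, so it is a modulus. It also satisfies $\omega(s)\ge\max(s,s^{1/\kappa})$ on $[0,1]$. In all three cases,
$$s/\omega(s)\le h_\kappa(s).\tag{11}$$

*The system.* On $\mathbb K=\mathbb K_0\times[0,1]$, add to (8) an equation and a cost:
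$$\dot z=(1-z)\big(\kappa z+\pi(\tau)\chi(p,q)\big),\qquad g=g_0+32e^6z .$$
The set $\mathbb K$ is invariant. The $z$-derivative of the new drift is at most $\kappa$ on $\mathbb K$, and $\beta$ is nonincreasing. For $H>0$, take the norm
$$\|\Delta\|=H^2|\Delta\tau|+H(|\Delta p|+|\Delta q|)+|\Delta z| .$$
With $L$ independent of $H$, we get
$$S\le2HL|\Delta\tau|+L(|\Delta\tau|+|\Delta p|+|\Delta q|)+\kappa|\Delta z| .$$
For large $H$, this is at most $\kappa\|\Delta\|$. So (E$_\kappa$) holds.

*The value.* Let $x=0$, take any control, and put $I=\int\pi(t)\chi_t\,dt$. The function $\zeta=z/(1-z)$ satisfies $\dot\zeta\ge\kappa\zeta+\pi\chi$, so $\zeta_{6+t}\ge Ie^{\kappa t}$. Since $z\ge\frac12\min(1,\zeta)$,
$$\int_0^\infty e^{-t}z_t\,dt\ge\tfrac12e^{-6}\omega(I).$$
Jensen's inequality, applied to $\pi_1$ and to $\pi_2$, gives $\int\pi(t)\omega(\chi_t)\,dt\le2\omega(I)$. By (9), the total cost is at least $-16\omega(I)+16\omega(I)=0$. Lemma 3.1 now gives $\Lambda(0)\ge0$.

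By (10), the coordinate $z$ stays at $0$ along the trajectories defining $\gamma^{a,b}$. We regard these measures as elements of $\Theta(0)$. Then $\Lambda(0)=0$, the listed measures and $\nu$ are optimal, and $\operatorname{gap}(\gamma^*)=1$.

*The three assertions.* Let $\ell_{k+1}<s\le\ell_k$ and $\operatorname{cap}(A)\le s$. By (a) at level $k+1$ and by (11),
$$\gamma^*(A)\le2^{k+1}\ell_{k+1}+(2^{k+1}+1)s\le5\cdot2^ks\le5s/\omega(s)\le5h_\kappa(s).$$
This proves (i). Assertion (ii) is (b).

If $\kappa>1$, then $\ell_k\le2^{-\kappa k}$. By (c), $\gamma^*=\rho\nu$ and
$$\int\rho^\alpha d\nu=\int\rho^{\alpha-1}d\gamma^*\le\rho_1^{\alpha-1}+\sum_{k\ge1}\rho_{k+1}^{\alpha-1}\,2^{-(\kappa-1)k}<\infty\qquad(1\le\alpha<\kappa).$$
If $\kappa=1$, then $2^k\ell_k=h_1(\ell_k)\le1/(1+k\log2)$. By (c), $\gamma^*=\rho\nu$ and $\log(2+\rho)$ belongs to weak-$L^1(\gamma^*)$. It therefore belongs to $L^\alpha(\gamma^*)$ for all $\alpha<1$. $\square$

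**Remark 3.1.** In Theorem 3.1, therefore, neither the threshold $\kappa<1$ nor the density exponents can be improved. One cannot replace "$\sigma$-compact" by "closed", or $o(h_\kappa)$ by $O(h_\kappa)$. We do not determine the finer logarithmic borderline for densities.

For $\kappa\ge1$, the measures $\nu$ and $(\nu+\gamma^*)/2$ have the same null sets, and only the first is optimal. The example meets all the standing assumptions of [1], with $Q$ any fixed atomless law on $\mathbb K$. So no choice of approximating sets can turn the necessary condition of [1, Proposition 3.2(i)] into a sufficient one in general.

## 4. Two-Scale Systems and Asymptotic Optimality

### 4.1. The Two Scales

Let $y=(y_1,y_2)\in\mathbb K=\mathbb K_1\times\mathbb K_2\subset\mathbb R^N\times\mathbb R^M$. For $i=1,2$, a triplet $(f_i,\lambda_i,Q_i)$ depends on $(y,u)$ and moves only the component $y_i$. Let $\mathcal U^{u,i}$ be its generator. We assume that both triplets have the regularity in (A1), and that the drift $(f_1,f_2/\varepsilon)$ satisfies (A2) for $0<\varepsilon\le1$. The perturbed generator is
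$$\mathcal U^{u;\varepsilon}=\mathcal U^{u,1}+\varepsilon^{-1}\mathcal U^{u,2}.$$

Fix a norm on each factor and a common bound $\bar\lambda$. Define $S_i$ as in Section 2.1, using $f_i$, $\bar Q_i$ and $\Delta_i=y_i-y_i'$. The analogue of (E$_\kappa$) is the following.

**(E$^0_\kappa$)** The set $\mathbb K_1$ is convex with nonempty interior, and for some $\theta,\sigma_0>0$,
$$S_1+\theta S_2\le\kappa\|\Delta_1\|-\sigma_0\|\Delta_2\| .$$

For example, suppose $S_1\le a\|\Delta_1\|+b\|\Delta_2\|$ and $S_2\le c\|\Delta_1\|-d\|\Delta_2\|$, with $b,c\ge0$ and $d>0$. Then the inequality holds for every positive $\kappa>a+bc/d$. The set $\mathbb K_2$ may be a finite set of regimes.

### 4.2. The Limit Linear Problem

Let $\Theta^\varepsilon(x)$ be the constraint set of $\mathcal U^{u;\varepsilon}$, and let $\Lambda_g^\varepsilon(x)$ be the minimum of $\int g\,d\gamma$ over it. Let $\Theta^0(x_1)$ be the set of $\gamma\in\mathcal P(Z)$ such that
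$$\int\big(\mathcal U^{u,1}\psi+\psi(x_1)-\psi(y_1)\big)\,d\gamma=0,\qquad\int\mathcal U^{u,2}\varphi\,d\gamma=0\tag{12}$$
for all $\psi\in C^1(\mathbb R^N)$ and $\varphi\in C^1(\mathbb R^{N+M})$. The minimum over this set is $\Lambda^0_g(x_1)$.

This is the usual averaged constraint set [3, (4.13)], [12]. We take it to be the set intended in [1, Proposition 4.1], whose display contains some additional zero-order terms. Convergence to this set under stability assumptions is a familiar type of result [3, 12]. We prove what we need of it, because optimality in [1] refers to $\liminf_{\varepsilon\to0}\Theta^\varepsilon(x)$.

**Proposition 4.1.** *(i) If $\varepsilon_n\to0$, $x^n\to x$ and $\gamma_n\in\Theta^{\varepsilon_n}(x^n)$ converge to $\gamma$, then $\gamma\in\Theta^0(x_1)$. In particular, $\liminf_{\varepsilon\to0}\Lambda^\varepsilon_g(x)\ge\Lambda^0_g(x_1)$.*

*(ii) If $\Lambda^\varepsilon_g(x)\to\Lambda_g^0(x_1)$ for every cost $g$, then $\Theta^\varepsilon(x)\to\Theta^0(x_1)$ in the sense of Kuratowski.*

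**Proof.** For (i), test the constraint of $\Theta^{\varepsilon_n}(x^n)$ with $\psi$ and with $\varepsilon_n\varphi$.

For (ii), suppose that some $\gamma\in\Theta^0(x_1)$ is not in the lower limit. Along a sequence $\varepsilon_n\to0$, the sets $\Theta^{\varepsilon_n}(x)$ then converge in the Hausdorff sense to a compact convex set that does not contain $\gamma$. Separating by a Lipschitz function $g$ gives $\int g\,d\gamma<\lim_n\Lambda_g^{\varepsilon_n}(x)=\Lambda_g^0(x_1)$, a contradiction. $\square$

### 4.3. Third Main Result: The Threshold in the Limit

**Theorem 4.1.** *In the setting of Section 4.1, assume (E$^0_\kappa$) and let $x\in\mathbb K$. Then $\Theta^\varepsilon(x)\to\Theta^0(x_1)$. For every cost, assertions (i)–(iii) of Theorem 3.1 hold for $\Theta=\Theta^0(x_1)$.*

**Proof.** We may assume $0\le g\le1$. Our aim is to construct functions satisfying (6).

*Step 1: subsolutions with a small fast gradient.* Use the norm $\|\Delta\|_\varepsilon=\|\Delta_1\|+\varepsilon\theta\|\Delta_2\|$. The perturbed process has a clock of rate $\bar\lambda(1+1/\varepsilon)$. Its post-jump law is the mixture of $\bar Q_1\otimes\delta_{y_2}$ and $\delta_{y_1}\otimes\bar Q_2$ with weights in the ratio $1:\varepsilon^{-1}$. By convexity of $\mathcal W$, its function $S$ is at most $S_1+\theta S_2$. Hence (2) holds with $\sigma=\sigma_0\|\Delta_2\|$ and with $G$ independent of $\varepsilon$.

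Fix $n$ and put $R=Gr(n)$. Lemma 3.1 with $T=n$ gives a function $\varphi^\varepsilon$ satisfying (3) for the perturbed problem. It is $2R$-Lipschitz in $y_1$ and $2R\theta\varepsilon$-Lipschitz in $y_2$.

*Step 2: smoothing uniformly in $\varepsilon$.* Let $\varrho$ be a smooth probability density supported in $\mathbb K_1$. For $0<\delta<1$ and $z\in\mathbb K_1$, put
$$y^z=\big((1-\delta)y_1+\delta z,\ y_2\big),\qquad\varphi(y)=\int\varphi^\varepsilon(y^z)\varrho(z)\,dz .$$
Then $y^z\in\mathbb K$ whenever $y\in\mathbb K$, and $\varphi$ has the same Lipschitz bounds as $\varphi^\varepsilon$.

Compare $\mathcal U^{u;\varepsilon}$ applied to $y\mapsto\varphi^\varepsilon(y^z)$ with $(\mathcal U^{u;\varepsilon}\varphi^\varepsilon)(y^z)$. In the fast terms, the factor $1/\varepsilon$ cancels against the Lipschitz constant in $y_2$. The difference is therefore at most
$$CR\Big(\delta+\sum_{i=1,2}\mathcal W\big(\bar Q_i(y,u),\bar Q_i(y^z,u)\big)\Big),$$
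with $C$ independent of $\varepsilon$. This tends to $0$ with $\delta$, uniformly in $y$, $z$ and $u$. So we can fix $\delta$, independently of $\varepsilon$, such that
$$\mathcal U^{u;\varepsilon}\varphi+g-\varphi\ge-e^{-n},\qquad|\varphi-\varphi^\varepsilon|\le e^{-n}\qquad\text{on }Z.$$

*Step 3: removing the fast variable.* Put $\psi(y_1)=\varphi(y_1,x_2)$. Integration by parts gives
$$\nabla_{y_1}\varphi(y)=-\frac{1-\delta}\delta\int\varphi^\varepsilon(y^z)\nabla\varrho(z)\,dz .$$
Thus $\varphi-\psi$ and $\nabla_{y_1}(\varphi-\psi)$ are $O(R\varepsilon/\delta)$ on $\mathbb K$. For all $\varepsilon$ below some $\varepsilon_n>0$, we obtain
$$|\mathcal U^{u,1}(\varphi-\psi)|+|\varphi-\psi|\le e^{-n}.$$
For such $\varepsilon$, the continuous function
$$D_n=\mathcal U^{u,1}\psi+\varepsilon^{-1}\mathcal U^{u,2}\varphi+g-\psi+2e^{-n}$$
is nonnegative. The Lipschitz bounds give $D_n\le Br(n)$, with $B$ independent of $n$ and $\varepsilon$. Also, $|\psi(x_1)-\Lambda_g^\varepsilon(x)|\le4e^{-n}$. By (12), every $\gamma\in\Theta^0(x_1)$ satisfies
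$$\Big|\int D_n\,d\gamma-\Big(\int g\,d\gamma-\Lambda_g^\varepsilon(x)\Big)\Big|\le6e^{-n}.\tag{13}$$

Since $D_n\ge0$, it follows that $\Lambda^\varepsilon_g(x)\le\Lambda^0_g(x_1)+6e^{-n}$ for $\varepsilon<\varepsilon_n$. Proposition 4.1 now gives the convergence of the values and of the sets. Finally, choose $\varepsilon<\varepsilon_n$ with $|\Lambda_g^\varepsilon(x)-\Lambda_g^0(x_1)|\le e^{-n}$. Then (13) yields (6), and the proof of Theorem 3.1 applies. $\square$

**Remark 4.1.** Theorem 4.1 is sharp in the sense of Remark 3.1. To see this, add the fast equation $\varepsilon\dot y_2=-y_2$ on $[0,1]$ to the system of Theorem 3.2. Then (E$_\kappa^0$) holds, and $\Theta^0(x_1)$ is a copy of the original constraint set, carried by $\{y_2=0\}$.

### 4.4. Fourth Main Result: Uniform Convergence Is Not Enough

A bounded density always transmits optimality in $\Theta^0(x_1)$. Indeed, if $\nu$ is optimal, $\gamma$ is admissible and $\gamma\le c\nu$ with $c>1$, then $(c\nu-\gamma)/(c-1)$ is admissible, which forces $\operatorname{gap}(\gamma)=0$. Without (E$_\kappa^0$), boundedness cannot be weakened to any Orlicz condition.

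**Theorem 4.2.** *Let $Y:\mathbb R_+\to\mathbb R_+$ be nondecreasing. There is a two-scale system as in Section 4.1, without jumps and with $N=3$, $M=1$, that has the following properties.*

*(i) For every cost, $\Lambda^\varepsilon_g$ converges uniformly on $\mathbb K$ to a continuous function of the slow variable. For every $x$, one has $\Theta^\varepsilon(x)\to\Theta^0(x_1)$.*

*(ii) For every $\varepsilon$, every $x$ and every cost, $\Theta^\varepsilon(x)$ has an exact support set.*

*(iii) For some cost depending only on the state and some $x$, the set $\Theta^0(x_1)$ contains an optimal measure $\nu$ and a non-optimal measure $\gamma^*=\rho\nu$ with $\int Y(\rho)\,d\nu<\infty$. In particular, the limit problem has no exact support set.*

**Proof.** Choose $\ell_0=1$ and $0<\ell_{k+1}\le\ell_k/3$, decreasing so fast that
$$\sum_k2^k\ell_k\big(1+Y(\rho_{k+1})\big)<\infty .$$
Let $\omega$ be piecewise affine with $\omega(\ell_k)=2^{-k}$, $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Its slopes on $(0,1)$ increase towards the origin and are at least $1/2$. So $\omega$ is a modulus, and $\omega^{-1}:[0,1]\to[0,1]$ is Lipschitz. Take (8) as the slow system, with $\mathbb K_1=\mathbb K_0$. On $\mathbb K_2=[0,1]$, take the fast equation
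$$\varepsilon\dot y_2=\chi(p,q)-\omega^{-1}(y_2).$$

(ii) The fast drift is nonincreasing in $y_2$. Use the norm from the proof of Theorem 3.2, with $y_2$ in place of $z$ and with $H$ large depending on $\varepsilon$. Then the perturbed system satisfies (E$_{1/2}$), and Theorem 3.1(i) applies. The base system satisfies (E$_{1/2}$) for the same reason.

(i) The derivatives $\partial_{y_2}\varphi$ of test functions are dense in $C(\mathbb K)$. The second constraint in (12) is therefore equivalent to
$$\int\big(\chi-\omega^{-1}(y_2)\big)^2d\gamma=0 .$$
So $\Theta^0(x_1)$ is the image of the constraint set of the base system under the map
$$\iota(y_1,u)=\big(y_1,\omega(\chi(p,q)),u\big).$$
By Proposition 4.1(i) and compactness,
$$\sup_{x\in\mathbb K}\ \sup_{\gamma\in\Theta^\varepsilon(x)}\int|y_2-\omega(\chi)|\,d\gamma\longrightarrow0 .$$
Consequently, the discounted cost of a control in the perturbed system differs by $o(1)$ from its cost in the base system with integrand $g\circ\iota$. This holds uniformly in the control and in $x$.

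By Lemma 3.1, $\Lambda_g^\varepsilon$ converges uniformly to the base value for $g\circ\iota$. Approximate this continuous integrand uniformly by Lipschitz costs and apply Lemma 3.1 again. The base value is then seen to be continuous and equal to $\Lambda^0_g$. Proposition 4.1(ii) gives the convergence of the sets.

(iii) Take $x=0$ and $g=g_0+8e^\tau\pi(\tau)y_2$. By (9), every control of the base system has nonnegative cost for $g\circ\iota$. By (10), the image of $\gamma^{a,b}$ under $\iota$ has cost $\Psi(b)-\Psi(a)$. So the image of $\nu$ is optimal and the image of $\gamma^*$ is not. We keep the same names for these images. By (c), $\gamma^*=\rho\nu$ and $\nu(\rho>\rho_k)\le\gamma^*(\rho>\rho_k)\le2^k\ell_k$. Hence
$$\int Y(\rho)\,d\nu\le Y(\rho_1)+\sum_{k\ge1}Y(\rho_{k+1})\,2^k\ell_k<\infty.\qquad\square$$

## References

1. D. Goreac and O. S. Serea, Some support considerations in the asymptotic optimality of two-scale controlled PDMP, in *New Trends in Differential Equations, Control Theory and Optimization* (World Scientific, 2016), 155–171.
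2. V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, *SIAM J. Control Optim.* **48**, 2480 (2009).
3. V. Gaitsgory and S. Rossomakhine, Averaging and linear programming in some singularly perturbed problems of optimal control, arXiv:1309.3734.
4. R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.* **31**, 518 (1993).
5. M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations* (Birkhäuser, 1997).
6. M. A. H. Dempster and J. J. Ye, Necessary and sufficient optimality conditions for control of piecewise deterministic Markov processes, *Stochastics Stochastics Rep.* **40**, 125 (1992).
7. T. Bousch, La condition de Walters, *Ann. Sci. École Norm. Sup.* **34**, 287 (2001).
8. M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer, Optimal and better transport plans, *J. Funct. Anal.* **256**, 1907 (2009).
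9. M. H. A. Davis, *Markov Models and Optimization* (Chapman & Hall, 1993).
10. C. Villani, *Optimal Transport: Old and New* (Springer, 2009).
11. D. Goreac and O. S. Serea, Linearization techniques for controlled piecewise deterministic Markov processes; application to Zubov's method, *Appl. Math. Optim.* **66**, 209 (2012).
12. V. Borkar and V. Gaitsgory, Averaging of singularly perturbed controlled stochastic differential equations, *Appl. Math. Optim.* **56**, 169 (2007).
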